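# Substitution and indel rates from sketches of $O(\delta^{-2}+(\log\log L)^3)$ bits, for every long genome with linearly many runs

Claude

*Autonomous unpublished manuscript*

## Abstract

Genomes are routinely compared through small sketches, but little is known about which mutation parameters a sketch can preserve in the presence of indels. We study the model with substitution rate $p_s$, deletion rate $p_d$ and geometric insertions of mean $g$. We prove that all three parameters can be estimated to additive error $\delta$, with probability $0.99$, from two sketches of $O(\delta^{-2}+(\log\log L)^3)$ bits. The sketches are computed separately, with shared randomness, from a string of length $L$ and from its mutated copy.

The string may have any base composition and any repeat structure, provided it has $\Omega(L)$ runs. The rates need not be small. We assume that $\frac43p_s+p_d$ stays below a constant less than $1$, that $g$ is bounded, that $L$ is large, and that $\delta\ge L^{-c_0}$ for a small absolute constant $c_0$. The guarantee survives cutting each string into $L^{1/3}$ pieces and reordering or inverting them. Since $\Omega(\delta^{-2})$ bits are necessary, the size is optimal when, in addition, $\delta\le(\log\log L)^{-3/2}$. The result is asymptotic, and its constants are far from practical.

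**Keywords and phrases** k-mers, sketching, mutation rate, indel, alignment-free, repeats

## 1 Introduction

Mutation rates were traditionally read off an alignment, or fitted by summing over alignments in a pair hidden Markov model [1]. For large collections of genomes, sketches have taken over much of this work. Mash [18] and FracMinHash [14] compress each genome once, ignoring the order of its contigs, and estimate a substitution rate from the compressed forms. Their statistical theory [3, 14] treats substitutions only. The same is true of recent estimators for repetitive sequences [19, 21].

Hera, Medvedev, Koslicki and Blanca [13] derived closed-form estimators of substitution, deletion and insertion rates, with concentration bounds. Their estimators use the numbers of k-spans with no mutation and with a single deletion. These numbers depend on the hidden mutation history, and their implementation approximates them by aligning unitigs. The estimators also need a non-uniform base composition. The authors propose combining their approach with sketching as a future direction.

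Sampling k-mers faces an obstacle here. The expected fraction of k-spans that escape mutation is $(1-p_s-p_d)^k(1+g)^{1-k}$ [13, Lemma 1]. Keeping chance matches rare calls for $k\ge\log_4L$. At fixed positive rates, a uniform sample must then contain $L^{\Omega(1)}$ k-mers before it is expected to include an intact one.

Other approaches address different problems. Sketches for exact edit distance grow with the number of edits [2, 16]. Subsequence sketches [5, 15] target sequence similarity. Block sums estimate distances under indels [7, 11], but they assume a random ancestor and use positions along the sequence. For fixed $k$, even complete k-mer counts do not allow consistent phylogeny estimation in the random-root substitution model [9].

In this paper we show that a sketch whose size barely depends on $L$ preserves all three rates. The only condition on the original string is that a constant fraction of its adjacent letters differ. We know of no earlier sketch of subpolynomial size with such a guarantee.

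The sketch is built from signed counts of gapped 2-mers and 4-mers. Mutation acts on their expectations by a scaling and a translation, and the proof rests on a dichotomy. Either the expectations reveal the scaling and the translation, or the original string is *flat* in a precise sense. For a flat string we compute the covariance of the counts, and the amount of noise then carries the missing information. This handles even strings whose counts are much more balanced than those of a random string.

Several tools are borrowed. The formula for the expectations is a form of the generating-function identities of trace reconstruction [6, 8, 17, 20]. We compress vectors with random hyperplanes [4]. The lower bound is the argument of Hadar, Liu, Polyanskiy and Shayevitz [12], adapted to four letters.

Section 2 defines the model and the statistics. Section 3 gives the sketch, the estimators and the main theorem. Section 4 derives the theorem from five lemmas, Section 5 explains how to compute the sketch, and Section 6 concludes. The remaining proofs are in the Appendix.

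## 2 Preliminaries

Let $S$ be a string of length $L$ over $\{A,C,G,T\}$. A *run* is a maximal interval of equal letters. We use the mutation model of [13], in which each position $i$ independently produces a *block*.

1. The block starts with independent uniform letters. Their number is geometric on $\{0,1,\dots\}$ with mean $g$.
2. With probability $p_d$ nothing follows. With probability $p_s$ a uniform letter other than $S_i$ follows. Otherwise $S_i$ follows.

The mutated string $S'$ is the concatenation of the blocks, and $L'$ is its length. Put
$$a=1-p_d-\tfrac43p_s,\qquad \lambda=1+g-p_d .$$
We fix constants $a_0\in(0,1)$, $g_0\ge0$ and $\alpha\in(0,\frac12]$. The rates are *admissible* if $a\ge a_0$ and $g\le g_0$. The string $S$ is *admissible* if it has at least $\alpha L$ runs. Constants written $c$, $C$ or $O(\cdot)$ may depend on $a_0,g_0,\alpha$, but exponents written $O(1)$ are absolute.

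Both sketches use a public number $\Lambda$ with $\Lambda\le L\le2\Lambda$. Section 5 removes this convenience. Define
$$\ell=\frac L\Lambda,\qquad \kappa=\frac a\lambda,\qquad \tau=\frac{g+p_d}{2\lambda\ell}.$$
Then $\kappa\in[\kappa_0,1]$ and $\tau\in[0,\tau_0]$, where $\kappa_0=a_0/(1+g_0)$ and $\tau_0=(1+g_0)/(2a_0)$. Set $\sigma=2+\tau_0$.

**Sign strings.** The alphabet can be split into two pairs in three ways. Each split gives a *sign map* from letters to $\pm1$. For a given sign map, $x$ and $y$ denote the images of $S$ and $S'$. Two distinct letters are separated by two of the three maps. So if $S$ is admissible, some map gives $x$ at least $\frac23(\alpha L-1)$ sign changes.

**Gapped counts.** For complex $u$ with $\operatorname{Re}u>\frac12$ and $n\ge1$, let $q_u(n)=u^{-1}(1-1/u)^{n-1}$. For $r\in\{2,4\}$ and any sign string $x$, let $T_r^x(u_1,\dots,u_{r-1})$ be the average, over $x$ and its reversal, of
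$$\sum_{i_1<\dots<i_r}x_{i_1}\cdots x_{i_r}\prod_{l=1}^{r-1}q_{u_l}(i_{l+1}-i_l).$$
Each string is normalized by its own length:
$$F_r^x(v)=\frac1{|x|}\,T_r^x\Big(\frac12+\frac{|x|}\Lambda v\Big).$$
Here and below, a scalar added to a vector is added to every coordinate. We write $\Omega(s,H)$ for the set of vectors $v\in\mathbb C^{r-1}$ with $\operatorname{Re}v_l\ge s$ and $|v_l|\le H$ for all $l$.

From $|u|^2-|u-1|^2=2\operatorname{Re}u-1$ we get
$$1-\Big|1-\frac1u\Big|\ge\frac{\operatorname{Re}u-\frac12}{|u|^2},\qquad \sum_n|q_u(n)|\le\frac{|u|}{\operatorname{Re}u-\frac12}.\tag{1}$$
Hence, when $|x|=\Theta(\Lambda)$, the holomorphic function $F_r^x$ satisfies
$$|F_r^x(v)|\le C\prod_l\frac{|v_l|}{\operatorname{Re}v_l}\qquad\text{if all }\operatorname{Re}v_l\ge1.\tag{2}$$

## 3 Main result

We begin with the expectations. Let $\tilde F_r(v)=T_r^y(\frac12+\lambda\ell v)/(\lambda L)$. This is $F_r^y$ with the random length $L'$ replaced by its mean $\lambda L$.

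▶ **Lemma 1.** *For every $S$ and $r\in\{2,4\}$,*
$$\mathbf E[T_r^y(u)]=\lambda\kappa^r\,T_r^x\Big(\frac{u+g}\lambda\Big),\qquad\text{and hence}\qquad \mathbf E[\tilde F_r(v)]=\kappa^rF_r^x(v+\tau).\tag{3}$$

The lengths give $\hat\lambda=L'/L$. Given estimates of $\kappa$ and $\tau$, we solve for the rates:
$$\hat g=\hat\lambda\ell\hat\tau+\frac{\hat\lambda-1}2,\qquad \hat p_d=\hat\lambda\ell\hat\tau-\frac{\hat\lambda-1}2,\qquad \hat p_s=\frac34\big(1-\hat p_d-\hat\lambda\hat\kappa\big).\tag{4}$$

Equation (3) says little about $\tau$ when the functions $F_r^x$ are nearly constant. To quantify this, set
$$M=\big\lceil(\delta^{-1}\ln\Lambda)^{20}\big\rceil,\qquad A=M^6,\qquad U=A^{300},$$
and define
$$\operatorname{osc}(x)=\max_{r\in\{2,4\}}\ \sup_{v\in\Omega(2\sigma,A)}|F_r^x(v)-F_r^x(2\sigma)|,\qquad h^x=1-2F_2^x(2\sigma)+F_4^x(2\sigma).$$
In $F_4^x(2\sigma)$ all three arguments equal $2\sigma$.

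For nearly constant functions we use a windowed Fourier transform, which approximately turns translation into multiplication. For $\xi\in\mathbb R$ and $j\in\{1,2\}$, let
$$\mathcal Bf(\xi)=\frac1{2\pi i}\int_{\operatorname{Re}v=4\sigma}f(v)\,e^{\xi v+v^2/(2M^2)}\,dv,\qquad \psi_j(\xi)=\Big(\frac M\pi\Big)^{1/4}e^{-M(\xi-j)^2/2},$$
$$\mathcal A_jf=\Big(\frac{2\sqrt\pi}M\Big)^{1/2}\psi_j\cdot\mathcal Bf,\qquad V_j^x=\frac{|x|}{\sqrt\Lambda}\,\mathcal A_jF_2^x .$$
The function $V_j^x$ is real. Its norms and inner products are taken in $L^2(\mathbb R)$.

Finally, fix a $U^{-6}$-net $\Gamma_r$ of $\Omega(2,U)$ with $O(U^{42})$ points. For $1\le m\le\lceil101\log_2U\rceil$, use shared independent uniform signs $\epsilon_{r,m,v}$ to define
$$P_{r,m}^x(t)=\sum_{v\in\Gamma_r}\epsilon_{r,m,v}\,F_r^x(v+t).$$

**The sketch.** The same procedure is applied to both strings. It outputs nothing if the length divided by $\Lambda$ lies outside $[a_0/2,\,4(1+g_0)]$. Otherwise it records which sign map gives the most sign changes. For each of the three sign strings $x$ it also stores:

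1. a flag, which says *flat* if $\operatorname{osc}(x)$, computed to within $1/(2A)$, is at most $2/A$;
2. piecewise polynomials approximating each $P_{r,m}^x$ on $[0,\tau_0]$ to within $U^{-3}$;
3. the numbers $|x|/\Lambda$, $h^x$ and $\ln(1+\|V_j^x\|^2)$, each to within $1/M$;
4. the signs of the inner products of each $V_j^x$ with $\lceil C\delta^{-2}\rceil$ shared standard Gaussian vectors.

Section 5 describes the discretization used in item 4. Items 3 and 4 give an estimate of $\langle V_j^x,V_j^y\rangle$, as recalled in Appendix A.

**The estimators.** The decoder uses the sign map selected by the sketch of $S$.

If $x$ is not flagged flat, the decoder searches a grid of spacing $U^{-50}$ in $[\kappa_0,1]\times[0,\tau_0]$. It returns any point $(\hat\kappa,\hat\tau)$ at which the stored polynomials satisfy
$$|P_{r,m}^y(0)-\hat\kappa^rP_{r,m}^x(\hat\tau)|\le U^{-2}\qquad\text{for all }r,m.\tag{5}$$

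If $x$ is flagged flat, it evaluates the following formulas on the stored data:
$$\hat\rho_j=\begin{cases}\dfrac{\langle V_j^x,V_j^y\rangle}{\|V_j^x\|^2}&\text{if }\|V_j^x\|^2\ge h^x/2,\\[3mm] \left(\dfrac{h^y-\|V_j^y\|^2}{h^x-\|V_j^x\|^2}\right)^{1/2}&\text{otherwise,}\end{cases}\qquad \hat\tau=\ln\frac{\hat\rho_1}{\hat\rho_2},\qquad \hat\kappa=\frac{\hat\rho_1}{(\hat\lambda\hat\rho_2)^{1/2}}.\tag{6}$$

In both cases it then applies (4). An undefined output counts as a failure.

A *rearrangement* cuts a string into at most $L^{1/3}$ pieces, replaces some by their reverse complements, and concatenates them in any order.

▶ **Theorem 2.** *There is an absolute constant $c_0>0$, and there are $C$ and $L_0$ depending on $a_0,g_0,\alpha$, such that the following hold for $L\ge L_0$ and $L^{-c_0}\le\delta\le\frac12$.*

1. *The sketch has at most $C(\delta^{-2}+(\log\log L)^3)$ bits. It can be computed in $L(\delta^{-1}\log L)^{O(1)}$ arithmetic operations, from the k-mer counts alone, for some $k=(\delta^{-1}\log L)^{O(1)}$.*
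2. *For every admissible $S$ of length $L$ and all admissible rates,*
$$\Pr\Big[\max\big(|\hat p_s-p_s|,\ |\hat p_d-p_d|,\ |\hat g-g|\big)>\delta\Big]\le0.01 .$$
*The probability is over the mutations and the shared randomness.*
3. *Part 2 still holds if $S$ and $S'$ are rearranged before sketching. The rearrangements may depend on both strings, but not on the shared randomness.*

The condition $a\ge a_0$ is a uniform version of the condition $\frac43p_s+p_d<1$ in [13]. The theorem covers uniform base composition, periodic strings, and the boundary cases $p_d=0$ and $g=0$. As with the hash function of MinHash, shared randomness is not counted in the size.

The dependence on $\delta$ cannot be improved.

▶ **Proposition 3** (after [12])**.** *Let $L$ be large and $\delta\le(1-a_0)/4$. Any scheme with the guarantee in part 2 of Theorem 2 needs $\Omega(\delta^{-2})$ bits for the sketch of $S$. This holds even if $p_d=g=0$ and the decoder sees all of $S'$.*

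▶ **Corollary 4.** *For large $L$ and $L^{-c_0}\le\delta\le(\log\log L)^{-3/2}$, the optimal sketch size for admissible strings and rates is $\Theta(\delta^{-2})$ bits.*

In this range, indels, repeats and rearrangements together cost only a constant factor over estimating a substitution rate between aligned random strings.

## 4 Proof outline of the main theorem

We choose $c_0$ small and $L_0$ large, so that every factor $U^{O(1)}$ below is at most $L^{1/100}$ and $M$ exceeds any constant we need. The lemmas of this section are proved in Appendix B.

The gapped counts are sums of nearly local functions of independent blocks. This gives the first lemma.

▶ **Lemma 5.** *On $\Omega(1,H)$, the variance of $\tilde F_r(v)$ is at most $CH^{O(1)}/L$, and the joint cumulant of any four values of $\tilde F_2$ has modulus at most $CH^{O(1)}/L^3$. Moreover, with probability at least $1-C/M$, we have $|L'/(\lambda L)-1|\le M/\sqrt L$, and both $\tilde F_r(v)$ and $F_r^y(v)$ are within $U^{O(1)}L^{-1/2}$ of $\kappa^rF_r^x(v+\tau)$ for $r\in\{2,4\}$ and all $v\in\Omega(2,U)$.*

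The next lemma is the dichotomy. If two different pairs $(\kappa,\tau)$ give nearly the same expectations, the string is flat. The difficult case is that of a decaying exponential, for which translation and scaling have the same effect. We show that $F_r^x$ cannot imitate one unless it is nearly zero.

▶ **Lemma 6.** *Let $\Delta\in[0,\tau_0]$ and $\beta\in[\kappa_0,1/\kappa_0]$ satisfy $\Delta+|\beta-1|\ge1/A$. Suppose that*
$$|F_r^x(v)-\beta^rF_r^x(v+\Delta)|\le1/U\qquad\text{for }r\in\{2,4\}\text{ and }v\in\Omega(\sigma,U).\tag{7}$$
*Then $\operatorname{osc}(x)\le1/A$.*

For a flat string, the covariance depends essentially on just two numbers, $\gamma_r=F_r^x(2\sigma)$ for $r=2,4$. Put $h'=1-2\kappa^2\gamma_2+\kappa^4\gamma_4$. Covariances are bilinear, with no complex conjugation.

▶ **Lemma 7.** *Suppose $\operatorname{osc}(x)\le3/A$. There is a number $b=O(1)$ such that, for all $v,v'$ with real part $4\sigma$ and imaginary part in $[-M^2,M^2]$,*
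$$\frac{(\lambda L)^2}\Lambda\operatorname{Cov}\big(\tilde F_2(v),\tilde F_2(v')\big)=\frac{h'}{v+v'}-\frac{\lambda^2\kappa^4h^x}{v+v'+2\tau}+b+O(M^{-2}).$$

Let $\rho_j=\lambda\kappa^2e^{-j\tau}$. Lemmas 1 and 7 imply that $V_j^y$ is close to $\rho_jV_j^x$ plus a nearly orthogonal noise of squared norm $h^y-\rho_j^2h^x$.

▶ **Lemma 8.** *Suppose $\operatorname{osc}(x)\le3/A$. With probability at least $1-CM^{-1/20}$, both of the following hold for $j=1,2$, with errors $O\big(M^{-1/10}(1+\|V_j^x\|^2)\big)$:*
$$\langle V_j^x,V_j^y\rangle\approx\rho_j\|V_j^x\|^2,\qquad \|V_j^y\|^2\approx\rho_j^2\|V_j^x\|^2+h^y-\rho_j^2h^x.\tag{8}$$

The first relation determines $\rho_j$ unless $\|V_j^x\|^2$ is near $0$. The second determines it unless $\|V_j^x\|^2$ is near $h^x$. The assumption on runs is used only to keep these two values apart.

▶ **Lemma 9.** *If $x$ has at least $\alpha L/2$ sign changes, then $h^x\ge c$.*

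**Proof of Theorem 2, parts 2 and 3.** Work on the event of Lemma 5. The stored lengths then give $\hat\lambda=\lambda+O(1/M)$. By (4), it suffices to estimate $\kappa$ and $\tau$ to within a small constant times $\delta$.

*Suppose $x$ is not flagged flat.* Then $\operatorname{osc}(x)>1/A$. Lemma 5 gives $|P^y_{r,m}(0)-\kappa^rP^x_{r,m}(\tau)|\le U^{-3}$. By (2) and Cauchy's estimate, $F_r^x$ is $CU^3$-Lipschitz on $\Omega(2,2U)$. Hence $P^x_{r,m}$ is $CU^{45}$-Lipschitz, and the grid point nearest to $(\kappa,\tau)$ satisfies (5).

Now take a grid point $(\kappa',\tau')$ with $|\kappa-\kappa'|+|\tau-\tau'|\ge1/A$, and put
$$e_r(v)=\kappa^rF_r^x(v+\tau)-\kappa'^{\,r}F_r^x(v+\tau').$$
We claim that $|e_r(v)|>2U^{-2}$ for some $r$ and some $v\in\Gamma_r$. Otherwise $|e_r|\le3U^{-2}$ throughout $\Omega(2,U)$ for both $r$. Exchanging the two pairs if necessary, assume $\tau\le\tau'$. Then (7) holds with $\Delta=\tau'-\tau$ and $\beta=\kappa'/\kappa$, and Lemma 6 gives a contradiction.

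For this $r$, each $m$ independently gives $|\sum_v\epsilon_{r,m,v}e_r(v)|>2U^{-2}$ with probability at least $\frac12$. When this happens, $(\kappa',\tau')$ violates (5). The grid has $O(U^{100})$ points, so all such points are rejected except with probability $O(1/U)$. The remaining error in $(\hat\kappa,\hat\tau)$ is at most $1/A$.

*Suppose $x$ is flagged flat.* Then $\operatorname{osc}(x)\le3/A$, so Lemmas 8 and 9 apply.

In the first case of (6), allowing for rounding, we have $\|V_j^x\|^2\ge h^x/3\ge c$. Hence $\|V_j^y\|\le C\|V_j^x\|$ by (8). For any fixed $\eta>0$, a large enough constant in item 4 of the sketch gives the cosines of both angles to within $\eta\delta$, with probability $0.999$. Therefore $|\hat\rho_j-\rho_j|\le C\eta\delta+CM^{-1/10}$.

In the second case, $\|V_j^x\|\le C$ and $h^x-\|V_j^x\|^2\ge h^x/3\ge c$. So (8) gives $\hat\rho_j^2=\rho_j^2+O(M^{-1/10})$.

The numbers $\rho_j$ are bounded above and away from zero, and $M^{-1/10}\le\delta/\ln\Lambda$. Taking $\eta$ small proves part 2.

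*Rearrangements.* Complementing letters multiplies a sign map by a constant sign. Since $r$ is even and $T_r$ is invariant under reversal, tuples lying within one piece contribute the same amount before and after a rearrangement. By (1), the tuples that cross a given junction have total weight at most $C(\max_l|v_l|)^{O(1)}$.

A rearrangement therefore changes the relevant values of $F_r$ and $P_{r,m}$ by at most $U^{O(1)}L^{-2/3}$. It changes $V_j$ by at most $M^{O(1)}L^{-1/6}$ in norm. These errors are below all the tolerances used above. The selected sign map still gives the original string at least $\alpha L/2$ sign changes. A union bound over the three sign maps and the two branches covers any choice induced by the rearrangement. ◀

## 5 Implementation details

This section proves part 1 of Theorem 2.

**Size.** Each $P_{r,m}^x$ is holomorphic and bounded by $U^{O(1)}$ within distance $1$ of $[0,\tau_0]$. Taylor polynomials of degree $O(\log U)$ on $O(1)$ intervals therefore suffice, with $O(\log U)$ bits per coefficient. There are $O(\log U)$ functions, so item 2 takes
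$$O(\log^3U)=O\big(\log^3(1/\delta)+(\log\log L)^3\big)$$
bits. Since $\|V_j^x\|^2\le LM^{O(1)}$, item 3 takes $O(\log M)$ bits. Item 4 takes $O(\delta^{-2})$ bits.

**Discretization.** We replace $V_j^x$ by its step-function approximation on $[0,3]$ with step $M^{-2}$. By (11) in Appendix B, the error is $O(M^{-1/2}(1+\|V_j^x\|))$, which (8) absorbs. The Gaussian vectors of item 4 live in this finite-dimensional space.

We evaluate $\mathcal B$ by the trapezoidal rule with step $1/M$ on $|\operatorname{Im}v|\le M^2$. The integrand is holomorphic in a strip and has Gaussian decay, so the error is $e^{-cM}$. The Taylor coefficients are computed from Cauchy's formula, and $\operatorname{osc}(x)$ is computed on a net.

**Time.** In total we need $U^{O(1)}$ values of $F_r^x$. Each takes $O(L)$ operations, since the weights $q_u$ are geometric and the partial sums obey a linear recurrence.

**Use of k-mer counts.** By (1), tuples of span at least $k=U^3$ contribute at most $e^{-cU}$ to these values. Every shorter tuple can be read from the k-mer that starts at its first letter, unless it starts in the last $k$ positions. Omitting those tuples changes $F_r^x$ by at most $U^{O(1)}/L$, which is within the error allowed for rearrangements. The counts also give the length, and the numbers of sign changes up to an error of $k$. ◀

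If $\Lambda$ is not agreed in advance, each string stores a sketch for every power of two within a suitable constant factor of its own length. Recording the exponents takes $O(\log\log L)$ bits, and the decoder picks a common value with $\Lambda\le L\le2\Lambda$.

## 6 Conclusions

For long strings with linearly many runs and admissible rates, sketches of $O(\delta^{-2}+(\log\log L)^3)$ bits determine all three mutation parameters, for $\delta\ge L^{-c_0}$. The polynomial cost of sampling intact k-mers is therefore not inherent to the problem.

We have not run experiments. The exponents in $k$ and in the running time are very large, and $c_0$ is very small. The theorem also compares a string with its own descendant, under rates that are constant along the sequence.

Several questions remain. Can the term $(\log\log L)^3$ be removed? Do $O(\delta^{-2})$ bits suffice down to $\delta\approx L^{-1/2}$? Do the closed forms in (6) work on real genomes with moderate $M$?

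## References

1. A. Arribas-Gil, E. Gassiat, and C. Matias. Parameter estimation in pair hidden Markov models. *Scandinavian Journal of Statistics*, 33, 2006.
2. D. Belazzougui and Q. Zhang. Edit distance: sketching, streaming and document exchange. *FOCS*, 2016.
3. A. Blanca, R. S. Harris, D. Koslicki, and P. Medvedev. The statistics of k-mers from a sequence undergoing a simple mutation process without spurious matches. *Journal of Computational Biology*, 29(2), 2022.
4. M. Charikar. Similarity estimation techniques from rounding algorithms. *STOC*, 2002.
5. K. Chen, V. Pattar, and M. Shao. Sequence similarity estimation by random subsequence sketching. *WABI*, 2025.
6. X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. *SODA*, 2021.
7. C. Daskalakis and S. Roch. Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. *Annals of Applied Probability*, 23(2), 2013.
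8. A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. *STOC*, 2017.
9. W.-T. L. Fan, B. Legried, and S. Roch. An impossibility result for phylogeny reconstruction from k-mer counts. arXiv:2010.14460.
10. P. K. Friz and M. Hairer. *A Course on Rough Paths*. Springer, 2014.
11. A. Ganesh and Q. Zhang. Optimal sequence length requirements for phylogenetic tree reconstruction with indels. *STOC*, 2019.
12. U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
13. M. Rahman Hera, P. Medvedev, D. Koslicki, and A. Blanca. Estimation of substitution and indel rates via k-mer statistics. Full version; preliminary version in *WABI*, 2025.
14. M. Rahman Hera, N. T. Pierce-Ward, and D. Koslicki. Deriving confidence intervals for mutation rates across a wide range of evolutionary distances using FracMinHash. *Genome Research*, 33(7), 2023.
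15. A. Joudaki, G. Rätsch, and A. Kahles. Fast alignment-free similarity estimation by tensor sketching. bioRxiv 2020.11.13.381814.
16. M. Koucký and M. Saks. Almost linear size edit distance sketch. *STOC*, 2024.
17. F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. *STOC*, 2017.
18. B. D. Ondov et al. Mash: fast genome and metagenome distance estimation using MinHash. *Genome Biology*, 17:132, 2016.
19. S. P. S. Rathore and N. Kashyap. Estimators for substitution rates in genomes from read data. arXiv:2601.07546.
20. I. Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. arXiv:2207.11489.
21. H. Wu, A. Blanca, and P. Medvedev. A k-mer-based estimator of the substitution rate between repetitive sequences. *WABI*, 2025.

## A Standard probabilistic facts

**Random hyperplanes [4].** Suppose two nonzero vectors make an angle $\vartheta$. Their inner products with a standard Gaussian vector have different signs with probability $\vartheta/\pi$. By Hoeffding's inequality, $m$ independent trials give $\vartheta$, and hence $\cos\vartheta$, to within $\varepsilon$, except with probability $2e^{-2m\varepsilon^2/\pi^2}$.

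**Random signs.** For complex numbers $e_v$ and independent uniform signs $\epsilon_v$, we have $\Pr[|\sum_v\epsilon_ve_v|\ge\max_v|e_v|]\ge\frac12$. To see this, condition on all signs except that of the largest term.

**Cumulants.** Joint cumulants are multilinear, and they vanish when their arguments split into two independent groups. A cumulant of order at most four is bounded by an absolute constant times the product of the $L^4$ norms of its arguments. For a centered real random function $W$ with covariance kernel $K$,
$$\operatorname{Var}\|W\|^2=2\iint K^2+\iint\operatorname{cum}\big(W(\xi),W(\xi),W(\xi'),W(\xi')\big)\,d\xi\,d\xi'.\tag{9}$$

## B Proof of the main result

We write $F_r=F_r^x$ throughout.

### Proof of Lemma 1

A tuple containing an inserted letter contributes zero in expectation. A substitution multiplies the expected sign by $-\frac13$. Thus the sign of the letter descending from position $i$, counted as $0$ if deleted, has mean $ax_i$.

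Let $z=1-1/u$ and $u^*=(u+g)/\lambda$. The generating functions at $z$ of an insertion length and of a block length are
$$\frac1{1+g(1-z)}=\frac u{u+g}\qquad\text{and}\qquad \frac{p_d+(1-p_d)z}{1+g(1-z)}=1-\frac1{u^*}.$$
Two retained letters at distance $n$ in $S$ are separated in $S'$ by $n-1$ blocks and one insertion. The expected weight of their gap is therefore
$$\frac1u\cdot\frac u{u+g}\Big(1-\frac1{u^*}\Big)^{n-1}=\frac{q_{u^*}(n)}\lambda.$$
The $r-1$ gaps of a tuple and the operations on its $r$ letters are independent. Multiplying gives the factor $a^r\lambda^{1-r}=\lambda\kappa^r$, and the same calculation applies to the reversed sum. Finally, $u=\frac12+\lambda\ell v$ gives $u^*=\frac12+\ell(v+\tau)$. ◀

### Proof of Lemma 5

Let $N_i$ be the length of block $i$. Write $T_r^y=\sum_{i,d}Z_{i,d}$, where $Z_{i,d}$ collects the tuples that start in block $i$ and end in block $i+d$. This variable depends only on blocks $i,\dots,i+d$. By (1), with $\zeta=1-c/H^2$,
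$$|Z_{i,d}|\le C(N_i+\dots+N_{i+d})^r\,\zeta^{N_{i+1}+\dots+N_{i+d-1}}.$$
The $N_i$ are independent, have exponential tails, and satisfy $\Pr[N_i\ge1]\ge a_0$. Cauchy–Schwarz therefore gives
$$\big(\mathbf E|Z_{i,d}|^4\big)^{1/4}\le C(d+1)^4e^{-cd/H^2}.$$

A joint cumulant of $j\le4$ of these variables, or of their conjugates, vanishes unless their intervals of blocks form a connected family. For fixed $d_1,\dots,d_j$ there are at most $CL(1+d_1+\dots+d_j)^3$ such families. Summing over $d_1,\dots,d_j$ bounds the second and fourth cumulants of $T_r^y$ by $CLH^{O(1)}$. This proves the first assertion.

The function $\tilde F_r-\mathbf E\tilde F_r$ is holomorphic. By the mean-value inequality, its squared supremum on $\Omega(\frac32,2U)$ is at most $C$ times the integral of its squared modulus over $\Omega(1,3U)$. Markov's inequality bounds this supremum by $U^{O(1)}L^{-1/2}$ with probability $1-1/M$.

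Let $\nu=L'/(\lambda L)$. Chebyshev's inequality gives $|\nu-1|\le M/\sqrt L$ with probability $1-C/M^2$. The assertion about $F_r^y$ now follows from (2), Cauchy's estimate and the identity
$$F_r^y(v)=\nu^{-1}\tilde F_r(\nu v).\tag{10}$$
◀

### Proof of Lemma 6

We use the following fact, proved in Appendix C.

▶ **Lemma 10.** *Let $Y=A^{40}$, and suppose $|F_4|\le A^{11}/U$ on $\Omega(A^{11},U)$. Then $|F_r(v\pm iY)|\le A^{-2}$ for $r\in\{2,4\}$ and all $v\in\Omega(\sigma,2A)$.*

Fix $v\in\Omega(2\sigma,A)$. By (2), $|F_r(v+t)|\le CA^3$ for all $t\ge0$. In each of four cases we show that $F_r(v)$ is within $CA^{-2}$ of a number independent of $v$. This proves the lemma.

*Case 1: $|\beta-1|\le A^{-9}$.* Here $\Delta\ge1/(2A)$. Let $J=\lceil A^3/\Delta\rceil\le3A^4$ and $t=J\Delta$. Applying (7) $J$ times gives
$$|F_r(v)-F_r(v+t)|\le J(CA^{-6}+1/U)\le CA^{-2}.$$
By (2), $|F_r|\le C$ on the polydisc of radius $t/2$ about $(t,\dots,t)$. Cauchy's estimate gives $|F_r(v+t)-F_r(t)|\le CA/t\le CA^{-2}$.

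*Case 2: $\beta<1-A^{-9}$.* Iterating (7) $A^{10}$ times gives $|F_r(v)|\le CA^3e^{-A}+A^{10}/U$.

*Case 3: $\beta>1+A^{-9}$ and $\Delta\le A^{-15}$.* Cauchy's estimate and (7) give $(\beta^r-1)|F_r(v)|\le1/U+CA^3\Delta$. Hence $|F_r(v)|\le CA^{-3}$.

*Case 4: $\beta>1+A^{-9}$ and $\Delta>A^{-15}$.* From any point of $\Omega(A^{11},U)$ we can subtract $\Delta$ a total of $A^{10}$ times without leaving $\Omega(\sigma,U)$. Iterating (7) in this direction gives
$$|F_4|\le CU^3e^{-A}+A^{10}/U\le A^{11}/U\qquad\text{on }\Omega(A^{11},U).$$
So Lemma 10 applies. Put $f(s)=\beta^{rs/\Delta}F_r(v+s)$. By the residue theorem,
$$F_r(v)=\frac1{2\pi i}\oint f(s)\,\frac\pi\Delta\cot\frac{\pi s}\Delta\,ds,$$
where the contour bounds the rectangle $|\operatorname{Re}s|\le\Delta/2$, $|\operatorname{Im}s|\le Y$.

On this contour both the cotangent and $\beta^{rs/\Delta}$ are bounded. The cotangent has period $\Delta$, and (7) gives $|f(s+\Delta)-f(s)|\le C/U$ on the left side. The two vertical sides therefore contribute at most $CY/(U\Delta)\le A^{-2}$ together. The horizontal sides have length $\Delta$, and they contribute at most $CA^{-2}$ by Lemma 10. ◀

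### Proof of Lemma 7

Let $u,u'$ have the same real part, at least $\frac12+c$, and modulus at most $CM^2$. Put $s=u+u'-1$ and $u^\circ=uu'/s$. Direct calculation gives
$$q_u(n)q_{u'}(n)=\frac{q_{u^\circ}(n)}s,\qquad \Big(1-\frac1u\Big)^n=(u-1)q_u(n),\qquad q_u*q_{u'}=\frac{uq_u-u'q_{u'}}{u-u'}.$$
When $u=u'$, the last quotient is read as a derivative.

For any sign string $w$, expand $T_2^w(u)T_2^w(u')$ according to the relative position of the two pairs of indices. Let $D^w(u,u')$ be the contribution of the terms in which one pair lies strictly to the left of the other. Using $w_i^2=1$, we obtain
$$T_2^w(u)T_2^w(u')=D^w(u,u')+R^w(u,u')+O(M^{O(1)}),$$
where
$$\begin{aligned}R^w(u,u')={}&\frac{|w|}s+\frac2s\big[(u-1)T_2^w(u)+(u'-1)T_2^w(u')\big]+2\,\frac{uT_2^w(u)-u'T_2^w(u')}{u-u'}\\&+\frac1s\sum_{u_1,u_3}(u_1-1)(u_3-1)\,T_4^w(u_1,u^\circ,u_3).\end{aligned}$$
The last sum runs over the four ways of choosing each of $u_1,u_3$ to be $u$ or $u'$. It is symmetric in $u_1,u_3$, so averaging over the reversal does not change it. The four terms of $R^w$ come, in order, from:

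- identical pairs;
- distinct pairs with a common left end or a common right end;
- pairs in which one begins where the other ends;
- crossing or nested pairs with four distinct indices.

The error term comes from extending the geometric sums in the first two cases past the ends of $w$. By (1), it is bounded independently of $w$.

The weight of a term of $D^w$ does not depend on its middle gap. The proof of Lemma 1 therefore gives $\mathbf E[D^y(u,u')]=\lambda^2\kappa^4D^x(u^*,u'^*)$. The product of the two means is $\lambda^2\kappa^4T_2^x(u^*)T_2^x(u'^*)$. So the $D$ terms cancel exactly, and
$$\operatorname{Cov}\big(T_2^y(u),T_2^y(u')\big)=\mathbf E[R^y(u,u')]-\lambda^2\kappa^4R^x(u^*,u'^*)+O(M^{O(1)}).$$

We next check that flatness applies at $u^\circ$. Write $u=\frac12+p$ and $u'=\frac12+p'$. Then $u^\circ-\frac12=(pp'+\frac14)/(p+p')$, so
$$\operatorname{Re}u^\circ-\tfrac12\ \ge\ \operatorname{Re}p\cdot\frac{|p|^2+|p'|^2}{|p+p'|^2}\ \ge\ \tfrac12\operatorname{Re}p,\qquad |u^\circ|\le CM^4 .$$

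Now take $u=\frac12+\lambda\ell v$ and $u'=\frac12+\lambda\ell v'$. By Lemma 1 and the last display, every value of $F_r$ that appears in $\mathbf E[R^y(u,u')]$ or in $R^x(u^*,u'^*)$ is taken in $\Omega(2\sigma,A)$. Replacing these values by $\gamma_r$ causes an error $O(LM^4/A)=O(LM^{-2})$. For the divided difference, this uses Cauchy's estimate. Up to this error,
$$\mathbf E[R^y]=\lambda L\Big(\frac{h'}s+4\kappa^2\gamma_2+\kappa^4\gamma_4(s-2)\Big),\qquad R^x=L\Big(\frac{h^x}{s^*}+4\gamma_2+\gamma_4(s^*-2)\Big),$$
where $s=\lambda\ell(v+v')$ and $s^*=\ell(v+v'+2\tau)$. The terms linear in $v+v'$ cancel in the covariance. Dividing by $\Lambda=L/\ell$ gives the lemma. ◀

### Proof of Lemma 8

Fix $j$ and drop it from the notation. Let $\tilde V=(\lambda L/\sqrt\Lambda)\,\mathcal A\tilde F_2$ and $W=\tilde V-\mathbf E\tilde V$. Since $M\ge(\ln\Lambda)^{20}$, terms of size $L^{O(1)}e^{-c\sqrt M}$ are smaller than $L^{-10}$. We call them negligible.

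*Step 1: properties of the transform.* We have
$$|\mathcal Bf(\xi)|\le Ce^{4\sigma\xi}\int|f(4\sigma+it)|\,e^{-t^2/(2M^2)}\,dt.$$
For our functions of polynomial growth, the range $|t|>M^2$ is negligible. Up to that range, $\|\mathcal Af\|\le C\sqrt M\sup_{|t|\le M^2}|f(4\sigma+it)|$.

For $\eta\ge0$, moving the contour to the imaginary axis shows that $\mathcal B$ maps $e^{-\eta v}$ to $G(\xi-\eta)$, where
$$G(\xi)=\frac M{\sqrt{2\pi}}e^{-M^2\xi^2/2},\qquad \|G\|^2=\frac M{2\sqrt\pi}.$$
In particular, $\mathcal A$ maps bounded constants to negligible functions.

For any sign string $w$ of length $\Theta(\Lambda)$, the function $V^w$ extends to an entire function. On $|\operatorname{Im}\xi|\le1/M$ it is bounded by $\sqrt L\,M^{O(1)}\psi(\operatorname{Re}\xi)e^{4\sigma\operatorname{Re}\xi}$. Shifting the contour bounds its Fourier transform at frequency $t$ by $\sqrt L\,M^{O(1)}e^{-|t|/M}$. Plancherel's theorem now bounds its derivative:
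$$\|(V^w)'\|\le M^{3/2}\|V^w\|+L^{-10}.\tag{11}$$

*Step 2: the mean.* A change of variable and a contour shift give
$$\mathcal B[F_2(\cdot+\tau)](\xi)=e^{-\tau\xi+\tau^2/(2M^2)}\,\mathcal BF_2(\xi-\tau/M^2).$$
By Lemma 1,
$$\mathbf E\tilde V(\xi)=\rho\,e^{O(|\xi-j|+M^{-2})}\,V^x(\xi-\tau/M^2).$$
The range $|\xi-j|>M^{-1/4}$ is negligible because of the factor $\psi$. By (11), the translation changes $V^x$ by $O(M^{-1/2}(1+\|V^x\|))$ in norm. Hence
$$\|\mathbf E\tilde V-\rho V^x\|\le CM^{-1/4}(1+\|V^x\|).\tag{12}$$

*Step 3: the noise.* The two fractions in Lemma 7 combine to
$$\int_0^\infty m(\eta)e^{-\eta v}e^{-\eta v'}\,d\eta,\qquad m(\eta)=h'-\lambda^2\kappa^4h^xe^{-2\tau\eta}.$$
The function $m$ is bounded and Lipschitz. By Step 1, the covariance kernel of $W$ is
$$K(\xi,\xi')=\frac{\psi(\xi)\psi(\xi')}{\|G\|^2}\left[\int_0^\infty m(\eta)G(\xi-\eta)G(\xi'-\eta)\,d\eta+O\big(e^{4\sigma(\xi+\xi')}\big)\right],$$
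plus a negligible contribution from $b$.

Both $\psi^2$ and $G^2/\|G\|^2$ are probability densities. They are centered at $j$ and $0$ and have variances $O(1/M)$. Therefore
$$\mathbf E\|W\|^2=m(j)+O(M^{-1/2})=h'-\rho^2h^x+O(M^{-1/2}).$$
Since $\sup\psi^2\le\sqrt M$ and $\|G*G\|^2\le M$, we also have
$$\iint K^2\le CM^{-2}\big(\sqrt M\cdot M+1\big)\le CM^{-1/2}.$$

It follows that $\operatorname{Var}\langle W,V^x\rangle\le CM^{-1/4}\|V^x\|^2$. By Lemma 5 and multilinearity, the cumulant term in (9) is at most $M^{O(1)}/L$. So $\operatorname{Var}\|W\|^2\le CM^{-1/2}$. By Chebyshev's inequality, with probability $1-CM^{-1/20}$,
$$|\langle W,V^x\rangle|\le M^{-1/10}\|V^x\|,\qquad \big|\|W\|^2-(h'-\rho^2h^x)\big|\le M^{-1/10}.\tag{13}$$

*Step 4: the random length.* By (10),
$$V^y-\tilde V=\frac{\lambda L}{\sqrt\Lambda}\,\mathcal A\big[\tilde F_2(\nu\,\cdot)-\tilde F_2\big].$$
On the event of Lemma 5, flatness gives $|\tilde F_2-\kappa^2\gamma_2|\le4/A$ on $\Omega(2\sigma,A/2)$. For $v=4\sigma+it$ with $|t|\le M^2$, Cauchy's estimate then gives
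$$|\tilde F_2(\nu v)-\tilde F_2(v)|\le\frac{CM^3}{A\sqrt L}.$$
By Step 1, $\|V^y-\tilde V\|\le1/M$. On the same event, $h^y=h'+O(1/A)$.

Together with (12), this shows that $V^y=\rho V^x+W$ up to an error of norm $CM^{-1/4}(1+\|V^x\|)$. Expanding the inner product and the squared norm, and using (13), proves (8). ◀

### Proof of Lemma 9

For $u=\frac12+2\sigma\ell$, the weights $q_u$ form a geometric probability distribution. Choose $i_1$ uniformly in $\{1,\dots,L\}$, and obtain $i_2,i_3,i_4$ by adding independent gaps with this distribution. Then
$$h^x=\mathbf E\big[(1-x_{i_1}x_{i_2})(1-x_{i_3}x_{i_4})\,;\ i_4\le L\big]+O(1/L),$$
and the integrand is nonnegative.

Let $t_1<t_2<\cdots$ be the positions $t$ with $x_t\ne x_{t+1}$. The differences $t_{m+2}-t_m$ sum to at most $2L$. Hence at least $\alpha L/5$ of them are at most $10/\alpha$. For each such $m$, the tuple $(t_m,\,t_m+1,\,t_{m+2},\,t_{m+2}+1)$ has probability at least $c/L$, and the integrand equals $4$ on it. ◀

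## C Proofs of the helper lemma and the lower bound

### Proof of Lemma 10

We first bound fourth moments of weighted sums of $x$. We then pass to iterated sums by repeated doubling, as in the Kolmogorov criterion for rough paths [10].

Extend $x$ by zeros to $\mathbb Z$. For a function $f$ on $\mathbb Z$ built from $x$, let $\operatorname{av}f$ be $L^{-1}\sum_tf(t)$, averaged over $x$ and its reversal. Put $\|f\|_p=(\operatorname{av}|f|^p)^{1/p}$. These norms are translation invariant and satisfy Hölder's inequality.

*Step 1: exponential sums.* Let $z=(1-1/N)e^{i\omega}$, where $|\omega|\le C/Y$ and $A^{12}\le N\le Y^2/A^{12}$. We claim that
$$Z(t)=\sum_{n\ge0}z^nx_{t+n}\qquad\text{satisfies}\qquad\|Z\|_4\le C\sqrt N.\tag{14}$$

Expand $|Z|^4=ZZ\bar Z\bar Z$, and let $E$ be the part with four distinct indices. Ordering the indices and summing over $t$ gives
$$\operatorname{av}E=\frac1{1-|z|^4}\sum_{24\text{ orders}}(u_1-1)(u_2-1)(u_3-1)\,\frac{T_4^x(u_1,u_2,u_3)}L .$$
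Here each $w=1-1/u_l$ is a product of one, two or three factors equal to $z$ or $\bar z$. Thus $|u_l|\le N$ and
$$\operatorname{Re}u_l-\frac12=\frac{1-|w|^2}{2|1-w|^2}\ge c\min\Big(N,\frac{Y^2}N\Big)\ge cA^{12}.$$
The hypothesis of the lemma gives $|\operatorname{av}E|\le CN^4A^{11}/U\le1$, since $N\le A^{68}$.

Let $Q(t)=\sum_{n\ge0}|z|^n|x_{t+n}|$. Then $|Z|\le Q$, and $\|Q\|_p\le N$ for every $p\ge1$. Apply inclusion–exclusion over the partitions of the four indices. A part of size one contributes a factor $Z$ or $\bar Z$, and a larger part contributes a factor of modulus at most $Q$. Hence
$$\big||Z|^4-E\big|\le C(Q|Z|^2+Q^2+Q).$$
It follows that $\|Z\|_4^4\le CN\|Z\|_4^2+CN^2$, which proves (14).

*Step 2: sums over intervals.* Now let $u_l=\frac12+\ell(v_l\pm iY)$ and $w_l=1-1/u_l$ for $1\le l<r$. Then
$$|u_l|\ge Y/2,\qquad |\arg w_l|\le C/Y,\qquad c/Y^2\le1-|w_l|\le CA/Y^2.$$
Put $w_0=w_r=1$. Let $B_t$ be the matrix with diagonal $(w_0,\dots,w_r)$, with every superdiagonal entry equal to $x_t$, and with zeros elsewhere. Define
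$$\Pi^n(t)=B_tB_{t+1}\cdots B_{t+n-1},\qquad b_d(n)=\max_l\|\Pi^n_{l,l+d}\|_{4/d}\quad(1\le d\le r).$$
We claim that $b_1(n)\le A^7\sqrt n$ for $n\le4AY^2$.

We have $\Pi^n_{l,l+1}(t)=\sum_{m=0}^{n-1}f_mx_{t+m}$, where $f_m=w_l^mw_{l+1}^{n-1-m}$ has modulus at most $1$. For $n<A^{12}$, the trivial bound $n$ suffices.

Otherwise take $N=\min(n,Y^2/A^{12})$ and $\omega=\arg(w_l/w_{l+1})$ in Step 1. Then $|w_l/w_{l+1}-z|\le2/N$, so $|f_m-zf_{m-1}|\le2/N$. Substitute $x_t=Z(t)-zZ(t+1)$ and sum by parts. By (14), and since $n/N\le4A^{13}$,
$$\|\Pi^n_{l,l+1}\|_4\le C\sqrt N\,(1+n/N)\le A^7\sqrt n .$$

*Step 3: iterated sums.* We have $\Pi^{2n}(t)=\Pi^n(t)\Pi^n(t+n)$, and the diagonal entries have modulus at most $1$. For $d\ge2$, Hölder's inequality gives
$$b_d(2n)\le2b_d(n)+\sum_{e=1}^{d-1}b_e(n)b_{d-e}(n),\qquad b_d(1)=0.$$
By induction on $d$, for powers of two $n\le4AY^2$,
$$b_d(n)\le C\,(A^7\sqrt n)^d(\log_22n)^{d-1}.$$

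Choose a power of two $n\in[AY^2,2AY^2]$. The entry $\Pi^n_{0,r}(t)$ is the sum of
$$x_{i_1}\cdots x_{i_r}\prod_lw_l^{\,i_{l+1}-i_l-1}$$
over the increasing tuples in $[t,t+n)$. A tuple of span $d=i_r-i_1$ lies in $(n-d)_+$ such intervals.

In $n^{-1}\operatorname{av}(\Pi^{2n}_{0,r}-\Pi^n_{0,r})$, a tuple therefore has coefficient $1/L$ if its span is at most $n$, and a coefficient in $[0,1/L]$ otherwise. The longer tuples contribute at most $CY^6e^{-cA}\le1$ in absolute value. So this expression is within $1$ of $u_1\cdots u_{r-1}F_r(v\pm iY)$.

Both entries are supported on at most $2L$ positions, so their $\|\cdot\|_1$ norms are at most twice their $\|\cdot\|_{4/r}$ norms. We conclude that
$$|F_r(v\pm iY)|\le\frac{CA^{7r}n^{r/2-1}\log^3n}{Y^{r-1}}\le\frac{CA^{29}\log^3A}Y\le A^{-2}.$$
◀

### Proof of Proposition 3

We follow [12]. Let $X$ be a uniform string of length $L$. Obtain $X'$ by keeping each letter with probability $\varepsilon$ and otherwise resampling it uniformly. We compare $\varepsilon=0$ with $\varepsilon=4\delta/(1-a_0)$.

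Using shared randomness, select each position with probability $a_0$, and overwrite it in both strings with the same uniform letter. The result is a uniform string $S$ and a mutated copy $S'$, with $p_d=g=0$ and $a=a_0+(1-a_0)\varepsilon$. The two values of $p_s$ differ by $3\delta$. For large $L$, the string $S$ has at least $L/2$ runs with probability $0.99$. So the decoder distinguishes the two cases with error probability at most $0.02$.

Let $Q$ be the sketch of $S$, and suppose it has $m$ bits. By Pinsker's inequality, the Kullback–Leibler divergence of the decoder's input under $\varepsilon>0$ from its input under $\varepsilon=0$ is at least a positive constant. Conditionally on all shared randomness, this divergence is the mutual information $I(Q;X')$.

Let $\pi$ be the uniform distribution on four letters. For any distribution $p$, the $\chi^2$ bound and Pinsker's inequality give
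$$\mathrm{KL}\big(\varepsilon p+(1-\varepsilon)\pi\,\|\,\pi\big)\le4\varepsilon^2\|p-\pi\|_2^2\le8\varepsilon^2\,\mathrm{KL}(p\,\|\,\pi).$$
Combining this with the chain rule and data processing,
$$I(Q;X')\le\sum_iI(Q,X_{<i};X'_i)\le8\varepsilon^2\sum_iI(Q,X_{<i};X_i)=8\varepsilon^2I(Q;X)\le8\varepsilon^2m .$$
Therefore $m=\Omega(\delta^{-2})$. Together with Theorem 2, this also proves Corollary 4. ◀
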